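# Random regular noise is the worst sparse corruption for diagonally corrected PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a rank-one spike corrupted by a random regular graph of degree $c$, Adomaityte, Sicuro and Vivo obtained two signal strengths, $\theta_{\rm crit}=c(c-2)/(c-1)$ and $\theta_{\rm b}=(c-2)/\sqrt{c-1}$. Other noise of the same average connectivity can be arbitrarily worse for Principal Component Analysis (PCA). We ask which sparse noise is worst once PCA is allowed an optimal diagonal correction, that is, for the basic semidefinite relaxation. We prove that the two formulas become sharp universal guarantees. For $c\ge4$, the corrected estimator correlates with the signal at every $\theta>\theta_{\rm crit}$, for every noise matrix with at most $cN$ nonzero entries and squared Frobenius norm at most $cN$. For $c\ge7$, it does so at every $\theta>\theta_{\rm b}$, for every randomly signed, locally tree-like noise of bounded degree, average connectivity $c$ and weights at most one. In this second class, any extensive inhomogeneity strictly lowers the threshold. Random regular noise attains both bounds. The first bound is false for $c=3$, and the second is false for $c=3,4,5,6$.

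## I. Introduction

A standard model of low-rank inference asks for a vector $\boldsymbol x\in\mathbb R^N$ given

$$
\mathbf A=\mathbf J+\frac{\theta}{N}\boldsymbol x\boldsymbol x^{\intercal},\tag{1}
$$

where $\mathbf J$ is noise. PCA returns the top eigenvector of $\mathbf A$. For dense homogeneous noise it succeeds above the BBP threshold [2,3].

Ref. [1] studies what happens when the noise is sparse and the practitioner does not know it. If $\mathbf J$ is the adjacency matrix of a random $c$-regular graph and the signal has unit variance, the signal eigenvalue leaves the bulk at $\theta_{\rm b}$ and becomes the largest at $\theta_{\rm crit}$, where

$$
\theta_{\rm b}(c)=\frac{c-2}{\sqrt{c-1}},\qquad \theta_{\rm crit}(c)=\frac{c(c-2)}{c-1}.\tag{2}
$$

These values are no guarantee for other noise of connectivity $c$. Add to the regular graph a single star with $k$ leaves, where $\sqrt k>c+\theta$. The spike couples the star to the rest by a block of vanishing norm, so the top eigenvector concentrates on the star and PCA fails.

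A classical remedy uses no information about the noise. One subtracts from $\mathbf A$ the traceless diagonal matrix that makes the top eigenvalue smallest, and then performs PCA. This is the dual of the basic semidefinite relaxation [4,5], and we call it *corrected PCA*. Our question is the following.

> Among all sparse corruptions of a given average connectivity, which one is worst for corrected PCA?

One might expect a very inhomogeneous answer. We show that, except at small $c$, the answer is the random regular graph. For arbitrary signs the worst-case threshold is exactly $\theta_{\rm crit}(c)$. For random signs on tree-like graphs it is exactly $\theta_{\rm b}(c)$.

As in [1], the thresholds belong to a general-purpose estimator and are not information-theoretic. Someone who knows that most entries are noiseless can read the signal from them (see [9]).

### A. Related works

The analysis of [1] has been extended to sparse Wishart noise [6]. Inhomogeneous dense noise and discontinuous transitions are studied in [7,8]. These works treat plain PCA in specified ensembles.

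For sparse block models, the semidefinite relaxation was shown in [10] to work at constant signal-to-noise ratio, and in [11] to be asymptotically optimal at large degree. Ref. [12] gives cavity predictions at finite degree. Ref. [13] bounds the value and the threshold there, and [14] identifies the value on signed random lifts. We know of no earlier sharp worst-case threshold for a class of sparse corruptions.

Our problem is related to the minimisation of average resistance, studied by Johnson and Walters [15]. For the average resistance to a root they prove the lower bound $1/(c-1)$, and show that regular graphs give $(c-1)/(c(c-2))$. They also find that mixtures with star-like graphs do better at $c=3$. Our counterexamples borrow that idea.

For random signs we use Aomoto's equations for Green functions on trees [16], which also underlie the min–max formula of [17]. We also use matching polynomials [19,20], the interlacing families of Marcus, Spielman and Srivastava [18], and Frieze's device of combining a subexponential probability bound with concentration [21].

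### B. Outline

Section II defines the model. Section III states the results, and Section IV treats the extremal ensembles and the counterexamples. Section V lists open questions. The general proofs are in Appendices A–D.

## II. The model

The entries of $\boldsymbol x$ are i.i.d., with mean zero, variance one and finite fourth moment $m_4$. The matrix $\mathbf J$ is real symmetric, has zero diagonal, and is independent of $\boldsymbol x$. Its nonzero entries define a graph with edge set $E$ and weights $w_{ij}=|J_{ij}|$. We write $d_i=\sum_jw_{ij}$, and $\mathbf L$ for the Laplacian with conductances $w_{ij}$. A bar denotes an average over vertices. We consider two setups, with $c$ real.

**Arbitrary noise.** The sequence $\mathbf J=\mathbf J_N$ is deterministic, has at most $(c+o(1))N$ nonzero entries, and satisfies $\sum_{ij}J_{ij}^2\le(c+o(1))N$. Degrees, cycles and signs are unrestricted.

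**Random-sign noise.** We have $J_{ij}=\xi_{ij}w_{ij}$, with independent uniform signs $\xi_{ij}$ on the edges and $0<w_{ij}\le1$. The degrees are at most a constant $k_{\max}$, and $2|E|\le(c+o(1))N$. The graph is locally tree-like: for each $r$, the ball of radius $r$ induces a tree around all but $o(N)$ vertices.

Random graphs and weights are covered by conditioning on them. In particular, the second setup includes the bounded-degree configuration model with symmetrically distributed weights in $[-1,1]$.

### A. The corrected top eigenvalue

By semidefinite duality,

$$
V(\theta):=\min_{\substack{\mathbf D\ \rm diagonal\\ \operatorname{tr}\mathbf D=0}}\lambda_{\rm top}(\mathbf A-\mathbf D)
=\min_{\operatorname{diag}(y)\succeq\mathbf A}\bar y
=\frac1N\max_{\substack{\mathbf X\succeq0\\X_{ii}=1}}\langle\mathbf A,\mathbf X\rangle .\tag{3}
$$

At $\theta=0$, let $y$ and $\mathbf X^0$ be optimisers, and put

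$$
\mathbf S=\operatorname{diag}(y)-\mathbf J,\qquad Q_N(\eta)=\frac1N\operatorname{tr}(\mathbf S+\eta)^{-1}.
$$

Complementary slackness gives $\mathbf S\mathbf X^0=0$, hence $y_i=\sum_jJ_{ij}X^0_{ij}$. Thus $\mathbf S$ is unique, and

$$
0\preceq\mathbf S\preceq2\operatorname{diag}(d).\tag{4}
$$

### B. Overlap and recovery threshold

The overlap of a maximiser $\hat{\mathbf X}$ in (3) is $\mathcal O=\boldsymbol x^\intercal\hat{\mathbf X}\boldsymbol x/N^2$. A centred Gaussian vector $\boldsymbol v$ with covariance $\hat{\mathbf X}$ is a top eigenvector of the optimal $\mathbf A-\mathbf D$, and $\mathbb E_{\boldsymbol v}\langle\boldsymbol x,\boldsymbol v\rangle^2/N^2=\mathcal O$.

Corrected PCA *recovers* at $\theta$ if there is $q_0>0$ such that, with probability tending to one, every maximiser has $\mathcal O\ge q_0$. It *fails* if the largest overlap of a maximiser tends to zero in probability. The threshold $\theta_*$ is the infimum of those $\theta_0\ge0$ for which it recovers at all $\theta>\theta_0$.

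## III. Main results

We first give two formulas for the threshold. They are the tools for the worst-case statements, Results III.3 and III.4.

**Result III.1 (Threshold for general noise).** *Let $\mathbf J$ be deterministic with $\sum_id_i=O(N)$. Corrected PCA recovers if $\theta\sup_{\eta>0}\liminf_NQ_N(\eta)>1$, and fails if $\theta\sup_{\eta>0}\limsup_NQ_N(\eta)<1$. Moreover,*

$$
Q_N(\eta)\ge\frac1N\operatorname{tr}(\mathbf L+\eta)^{-1},\tag{5}
$$

*with equality when all entries of $\mathbf J$ are nonnegative.*

Eq. (5) says that, for given absolute values, the all-positive signing is the most harmful.

For $g\in(0,\infty)^N$ and each edge, define $\phi_{ij}=\phi_{ji}>0$ and $a_{ij}$ by

$$
\phi_{ij}(1+\phi_{ij})=w_{ij}^2g_ig_j,\qquad a_{ij}=\frac{w_{ij}^2g_i^2-\phi_{ij}^2}{1+2\phi_{ij}}.\tag{6}
$$

**Result III.2 (Self-consistent equations for random signs).** *For every $\delta>0$, the equations*

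$$
\delta g_i^2+\sum_{j\sim i}a_{ij}=1,\qquad i=1,\dots,N,\tag{7}
$$

*have a unique positive solution $g^\delta$. For random-sign noise, corrected PCA recovers if $\theta\sup_{\delta}\liminf_N\bar g^\delta>1$, and fails if $\theta\sup_{\delta}\limsup_N\bar g^\delta<1$. If $g$ solves (7) at $\delta=0$ with all $a_{ij}>0$, then $\bar g^\delta\le\bar g$ for every $\delta>0$.*

**Result III.3 (Worst arbitrary noise).** *Let $c\ge4$. Every arbitrary noise of connectivity $c$ satisfies*

$$
\theta_*\le\frac{c(c-2)}{c-1}.\tag{8}
$$

*Above this value, $q_0$ can be chosen to depend only on $c$, $\theta$ and $m_4$. For integer $c$, the random regular graph with unit weights attains equality. The bound is false for $c=3$.*

**Result III.4 (Worst random-sign noise).** *Let $c\ge7$. Every random-sign noise of connectivity $c$ satisfies*

$$
\theta_*\le\frac{c-2}{\sqrt{c-1}}.\tag{9}
$$

*For integer $c$, the random regular graph with weights $\pm1$ attains equality. The inequality is strict if, for some $\epsilon>0$ and all large $N$, at least $\epsilon N$ vertices have degree different from $c$ or touch an edge of weight below $1-\epsilon$. The bound is false for $c=3,4,5,6$.*

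**Remark III.1 (Comparison with dense noise).** Since $a_{ij}\le w_{ij}^2g_i^2$, Eq. (7) gives $g_i^\delta\ge(\delta+\sum_jJ_{ij}^2)^{-1/2}$. By Jensen's inequality, random-sign noise of any connectivity has

$$
\theta_*\le\limsup_N\Big(\frac1N\sum_{ij}J_{ij}^2\Big)^{1/2}.
$$

This is the BBP threshold of Wigner noise with the same Frobenius norm.

## IV. Special cases

### A. The random regular setup

For unit weights, $\mathbf S=c-\mathbf J$. By the Kesten–McKay law [22], $Q_N(\eta)$ converges to the Stieltjes transform of that law at $c+\eta$. This increases to $(c-1)/(c(c-2))$ as $\eta\downarrow0$. Result III.1 gives $\theta_*=\theta_{\rm crit}(c)$.

For weights $\pm1$, it is convenient to treat a random bipartite graph with degrees $k,l\ge2$, not both equal to $2$. Put

$$
\phi=\frac1{\sqrt{(k-1)(l-1)}-1},\qquad g_{(k)}=\phi\sqrt{\frac{l(k-1)}k},\qquad g_{(l)}=\phi\sqrt{\frac{k(l-1)}l}.
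$$

Then $g_{(k)}g_{(l)}=\phi(1+\phi)$ and $\phi^2/(1+2\phi)=1/(kl-k-l)$. Hence $a_{ij}$ is the reciprocal of the degree of $i$, and (7) holds at $\delta=0$. The average degree is $2kl/(k+l)$, and $\bar g$ equals

$$
\chi_{k,l}=\frac{l^2\sqrt{k-1}+k^2\sqrt{l-1}}{(k+l)\sqrt{kl}\,\big(\sqrt{(k-1)(l-1)}-1\big)}.\tag{10}
$$

Result III.2 gives $\theta_*\ge1/\chi_{k,l}$. For $k=l=c$ the solution is constant, so bipartiteness is not needed, and $1/\chi_{c,c}=\theta_{\rm b}(c)$. This proves equality in (9).

### B. The Poissonian setup and other configuration models

For positive weights, $\mathbf S=\mathbf L$. Local convergence, followed by monotone convergence in $\eta$, gives $\theta_*=1/\mathbb E[\mathcal R]$. Here $\mathcal R$ is the effective resistance from the root to infinity in the limiting tree.

For truncated Poissonian degrees, a fraction $p_0>0$ of the vertices is isolated. Then $Q_N(\eta)\ge p_0/\eta-o(1)$, so $\theta_*=0$ whatever the signs.

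For symmetric weights in $[-1,1]$ and mean degree $c\ge7$, Result III.4 shows that $\theta_*<\theta_{\rm b}(c)$ unless the degrees are constant and the weights are $\pm1$.

### C. Low connectivity

To violate (8) at $c=3$, place a random $4$-regular graph with weights $3/4$ on half of the vertices. On the other half, place a star with weights $4/3$. There are at most $3N$ nonzero entries, and $\sum J_{ij}^2\le(\frac98+\frac{16}9)N<3N$. All but two Laplacian eigenvalues of the star equal $4/3$. Therefore

$$
\frac1{\theta_*}=\frac12\cdot\frac38\cdot\frac43+\frac12\cdot\frac34=\frac58,
$$

and $\theta_*=8/5>3/2=\theta_{\rm crit}(3)$.

To violate (9), take disjoint unions of the graphs in (10). The value of $\bar g$ is then the corresponding average. A $(2,l)$ graph has average degree below $4$, and $\chi_{2,l}\to1/\sqrt2$ as $l\to\infty$. The table gives the limit $l\to\infty$, so any sufficiently large fixed $l$ works.

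| $c$ | components and vertex fractions | $\bar g$ | $1/\theta_{\rm b}(c)$ |
|---|---|---|---|
| 3 | $(2,6)$ | 1.3121 | 1.4142 |
| 4 | $(2,l)$ | 0.7071 | 0.8660 |
| 5 | $\frac12$ of $(2,l)$, $\frac12$ of $(6,6)$ | 0.6331 | 0.6667 |
| 6 | $\frac3{16}$ of $(2,l)$, $\frac{13}{16}$ of $(6,7)$ | 0.5585 | 0.5590 |

In each row the average degree is at most $c$, and $\theta_*\ge1/\bar g>\theta_{\rm b}(c)$.

## V. Conclusions and Outlook

The random regular thresholds of [1] are the exact worst-case costs of sparse corruption for corrected PCA: $\theta_{\rm crit}$ for arbitrary signs when $c\ge4$, and $\theta_{\rm b}$ for random signs when $c\ge7$. Inhomogeneity can defeat plain PCA at any signal strength. In these ranges of $c$, it never raises the corrected threshold above the regular value.

We have not determined the worst noise at the excluded values of $c$. Our counterexamples have correlated degrees, so regular noise might remain the worst there among configuration models. We also leave open the effect of many short cycles on (9), and the worst-case overlap above the threshold.

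## Appendix A: Threshold for general noise

### 1. From the value to the overlap

For $\theta'>\theta>0$, evaluate the objectives at $0$ and $\theta'$ on a maximiser at $\theta$. Since $V$ is nondecreasing,

$$
\frac{V(\theta)-V(0)}{\theta}\le\mathcal O\le\frac{V(\theta')-V(0)}{\theta'-\theta}.\tag{A1}
$$

Replacing $x_i$ by an independent copy $x_i'$ changes $V(\theta)$ by at most

$$
\frac{\theta}{N^2}\Big(2|x_i-x_i'|\sum_{j\ne i}|x_j|+|x_i^2-x_i'^2|\Big).
$$

With $v(\theta)=\mathbb E_{\boldsymbol x}V(\theta)$, the Efron–Stein inequality gives, uniformly in $\mathbf J$,

$$
\mathbb E_{\boldsymbol x}|V(\theta)-v(\theta)|^2=O(1/N).\tag{A2}
$$

### 2. Upper and lower bounds on the value

**Lemma A.1.** *Fix $\theta\ge0$ and $\eta,\gamma>0$. If $\mathbf H=\operatorname{diag}(y)-\mathbf J\succeq\eta$ and $\frac\theta N\operatorname{tr}\mathbf H^{-1}\le1-\gamma$, then $v(\theta)\le\bar y+o(1)$, uniformly in $\mathbf J$ and $y$.*

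*Proof.* The variance of $\boldsymbol x^\intercal\mathbf H^{-1}\boldsymbol x$ is at most $2m_4N\eta^{-2}$. So $\frac\theta N\boldsymbol x^\intercal\mathbf H^{-1}\boldsymbol x\le1$ with probability $1-O(1/N)$. On this event $\mathbf A\preceq\operatorname{diag}(y)$, hence $V(\theta)\le\bar y$. Now use (A2). ∎

**Lemma A.2.** *If $\sum_id_i\le KN$ and $\theta Q_N(\eta)\ge1+\gamma$, then $v(\theta)\ge V(0)+v_0$, where $v_0>0$ depends only on $K,\theta,\eta,\gamma,m_4$.*

*Proof.* Constants below depend only on these parameters. Write $Q=Q_N(\eta)$, so that $1/\theta\le Q\le1/\eta$. Factor $\mathbf X^0=\mathbf U\mathbf U^\intercal$, with unit rows $u_i$. Then $\mathbf S^{1/2}\mathbf U=0$.

Put $\boldsymbol z=(\mathbf S+\eta)^{-1}\boldsymbol x$. We have

$$
\mathbb E\langle\boldsymbol x,\boldsymbol z\rangle=NQ,\qquad
\mathbb E\,\boldsymbol z^\intercal\mathbf S\boldsymbol z\le NQ,\qquad
\mathbb Ez_i^4\le3m_4\eta^{-4}.
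$$

For small $t>0$, let $\tilde{\mathbf U}$ have the unit rows $(\cos(tz_i)u_i,\ \sin(tz_i))$. Then $\tilde{\mathbf X}=\tilde{\mathbf U}\tilde{\mathbf U}^\intercal$ is feasible, and

$$
\langle\mathbf J,\tilde{\mathbf X}\rangle=NV(0)-\|\mathbf S^{1/2}\tilde{\mathbf U}\|_F^2 .
$$

The $i$th row of $\tilde{\mathbf U}-(\mathbf U,t\boldsymbol z)$ has norm $|e^{\mathrm itz_i}-1-\mathrm itz_i|\le t^2z_i^2/2$. By (4) and Minkowski's inequality,

$$
\frac1N\mathbb E\|\mathbf S^{1/2}\tilde{\mathbf U}\|_F^2\le(t\sqrt Q+Ct^2)^2 .
$$

On the other hand, $\boldsymbol x^\intercal\tilde{\mathbf X}\boldsymbol x\ge(\sum_ix_i\sin tz_i)^2$, and $\frac1N\mathbb E\sum_ix_i\sin tz_i\ge tQ-Ct^2$. Jensen's inequality therefore gives, for small $t$,

$$
v(\theta)-V(0)\ge t^2Q(\theta Q-1)-C't^3\ge\frac\gamma\theta t^2-C't^3 .
$$

Fix $t$ so that the right side is positive. ∎

Recovery in Result III.1 follows from Lemma A.2, (A1) and (A2). For failure, choose $\theta'>\theta$ that still satisfies the hypothesis. Lemma A.1 with $\mathbf H=\mathbf S+\eta$ gives $v(\theta')\le V(0)+\eta+o(1)$ for every $\eta>0$. Apply (A1) and (A2) again.

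### 3. Comparison with positive signs

The matrix $\mathbf S\odot\mathbf X^0$ (entrywise product) has zero row sums. Hence, for $\varphi\in\mathbb R^N$,

$$
\varphi^\intercal(\mathbf S\odot\mathbf X^0)\varphi=\sum_{\{j,k\}\in E}J_{jk}X^0_{jk}(\varphi_j-\varphi_k)^2\le\varphi^\intercal\mathbf L\varphi .
$$

Maximising over vector-valued $f$, we have

$$
(\mathbf S+\eta)^{-1}_{ii}=\max_f\Big[2\langle f_i,u_i\rangle-\sum_{jk}(\mathbf S+\eta)_{jk}\langle f_j,f_k\rangle\Big].
$$

Restricting to $f_j=\varphi_ju_j$ bounds this below by

$$
\max_\varphi\big[2\varphi_i-\varphi^\intercal(\mathbf L+\eta)\varphi\big]=(\mathbf L+\eta)^{-1}_{ii}.
$$

This proves (5). If $\mathbf J$ is nonnegative, the all-ones matrix is optimal, and $\mathbf S=\mathbf L$. ∎

## Appendix B: The worst arbitrary noise

Increasing $c$ slightly, we may assume $|E|\le m$ and $\sum_{e\in E}w_e^2\le m$, where $m=cN/2$. In particular $\sum_id_i\le cN$. Put $\mathbf G=(\mathbf L+\eta)^{-1}$ and $g_i=G_{ii}$. We prove that

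$$
\bar g\ge\frac{1}{1+\eta}\cdot\frac{c-1}{c(c-2)}.\tag{B1}
$$

With (5), Lemma A.2, (A1) and (A2), this gives (8) and the uniformity of $q_0$.

### 1. An inequality on each edge

Let $f_{ij}=w_{ij}(G_{ii}-G_{ij})$. On an edge, this is positive by the maximum principle. The diagonal of $(\mathbf L+\eta)\mathbf G=\mathbf I$ reads

$$
\eta g_i+\sum_{j\sim i}f_{ij}=1.\tag{B2}
$$

Fix an edge of weight $w$, and write $a=f_{ij}$, $b=f_{ji}$, $s=a+b$ and $\beta=wG_{ij}\ge0$.

Principal submatrices of $\mathbf L+\eta$ have entrywise nonnegative inverses. So the Schur complement of $\mathbf L+\eta$ onto $\{i,j\}$ has off-diagonal entry at most $-w$. This complement is the inverse of the corresponding block of $\mathbf G$, whence $G_{ij}\ge w(g_ig_j-G_{ij}^2)$.

Equivalently, $\beta(1-s)\ge ab$. Thus $s<1$, and

$$
w(g_ia+g_jb)=s^2-2ab+s\beta\ge s^2+ab\,\frac{3s-2}{1-s}.
$$

The right side is affine in $ab\in[0,s^2/4]$. Therefore

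$$
w(g_ia+g_jb)\ge\Phi(s):=\min\{s^2,h(s)\},\qquad h(s)=\frac{s^2}4\Big(1+\frac1{1-s}\Big).\tag{B3}
$$

### 2. Summing over edges

The function $h^{2/3}$ is convex, being the product of $s^{4/3}$ and an increasing log-convex function. The same holds for $h$. We have $h(1/2)=3/16$ and $h'(1/2)=1$.

We claim that the tangent $\ell$ to $h^{2/3}$ at any point of $[0,1/2]$ lies below $\Phi^{2/3}$. For $s\le2/3$ this holds because $\Phi=h$. For $s\ge2/3$ we have $\Phi^{2/3}=s^{4/3}$, whose derivative is at least

$$
\tfrac43\big(\tfrac23\big)^{1/3}=\tfrac23\big(\tfrac3{16}\big)^{-1/3}=(h^{2/3})'(\tfrac12).
$$

This is at least the slope of $\ell$, which proves the claim.

By (B2), $s_0:=m^{-1}\sum_es_e=\frac2c(1-\eta\bar g)$. This is at most $1/2$ because $c\ge4$. Take the tangent at $s_0$. Since $\ell(0)\le0$ and $|E|\le m$,

$$
\sum_e\Phi(s_e)^{2/3}\ge m\,h(s_0)^{2/3}.
$$

Eqs. (B2) and (B3) also give $N\bar g\ge\sum_e\Phi(s_e)/w_e$. By Hölder's inequality,

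$$
\sum_e\Phi(s_e)^{2/3}\le\Big(\sum_e\frac{\Phi(s_e)}{w_e}\Big)^{2/3}\Big(\sum_ew_e^2\Big)^{1/3}\le(N\bar g)^{2/3}m^{1/3}.
$$

Combining these bounds and using $h'\le1$ on $[0,1/2]$,

$$
\bar g\ge\frac c2h(s_0)\ge\frac c2h(2/c)-\eta\bar g=\frac{c-1}{c(c-2)}-\eta\bar g .
$$

This is (B1). ∎

## Appendix C: Threshold for random signs

For $g\in(0,\infty)^N$, define

$$
y_i(g)=\frac1{g_i}\Big(1+\sum_{j\sim i}\phi_{ij}\Big),\qquad
\mathcal D(g)=\frac1N\sum_iy_i(g),\qquad
\mathcal D_\delta(g)=\mathcal D(g)+\delta\bar g .
$$

### 1. The self-consistent equations

For $\delta>0$, the function $\mathcal D_\delta$ attains its minimum, because $y_i(g)\ge1/g_i$. An edge contributes $\psi=(g_i^{-1}+g_j^{-1})\phi_{ij}$ to $N\mathcal D$. Differentiating (6) gives $\partial\psi/\partial(g_i^{-1})=-a_{ij}$. So every minimiser solves (7).

Eq. (6) also yields

$$
1-a_{ji}=\frac{(1+\phi_{ij})^2}{w_{ij}^2g_i^2}\,a_{ij}.\tag{C1}
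$$

*Every solution of (7) with $\delta>0$ has all $a_{ij}>0$.* If $a_{ij}\le0$, then $w_{ij}g_i\le\phi_{ij}$, so $w_{ij}g_j\ge1+\phi_{ij}$ and $g_j>g_i$. By (C1), $a_{ji}\ge1$. Eq. (7) at $j$ then forces $a_{jk}<0$ for some neighbour $k$. Repeating the argument gives an infinite strictly increasing sequence of values of $g$, which is impossible.

Consequently,

$$
(\delta+k_{\max})^{-1/2}\le g_i\le\delta^{-1/2}.\tag{C2}
$$

*Every solution with $\delta\ge0$ and all $a_{ij}>0$ minimises $\mathcal D_\delta$.* On an edge write $a=a_{ij}$ and $b=a_{ji}$. Both lie in $(0,1)$ by (C1). For any other vector $g'$, with corresponding $\phi'$,

$$
\frac{\phi'+a}{g_i'}+\frac{\phi'+b}{g_j'}
\ge2w\sqrt{\frac{(\phi'+a)(\phi'+b)}{\phi'(1+\phi')}}
\ge2w\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big).\tag{C3}
$$

The first step is the arithmetic–geometric mean inequality. The second is Cauchy–Schwarz, applied to

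$$
\phi'+a=a(1+\phi')+(1-a)\phi',\qquad \phi'+b=(1-b)\phi'+b(1+\phi').
$$

Both steps are equalities at $g'=g$. For the first, $(\phi+a)/g_i=w^2(g_i+g_j)/(1+2\phi)$ is symmetric in $i$ and $j$. For the second, (C1) gives $(1-a)(1-b)\phi^2=ab(1+\phi)^2$.

Summing (C3) over the edges and using (7), we obtain

$$
\mathcal D_\delta(g')-\mathcal D_\delta(g)\ge\frac\delta N\sum_i\frac{(g_i'-g_i)^2}{g_i'} .
$$

This proves minimality, and uniqueness for $\delta>0$. If $g$ minimises $\mathcal D$, then $\mathcal D_\delta(g^\delta)\le\mathcal D_\delta(g)$ implies $\bar g^\delta\le\bar g$.

### 2. The value from below

**Lemma C.1.** *Fix $\eta>0$ and put $g_i'=(\mathbf S+\eta)^{-1}_{ii}$. Then $\mathcal D(g')=V(0)+\eta+o(1)$, uniformly over the signs.*

*Proof.* Let $\mathbf H=\mathbf S+\eta$. Its spectrum lies in $[\eta,\Lambda]$, where $\Lambda=2k_{\max}+\eta$.

Suppose that the ball $B$ of radius $r\ge1$ around $i$ induces a tree. Let $\mathbf G$ be the inverse of the restriction of $\mathbf H$ to $B$. For $j\sim i$, the Schur complement onto $\{i,j\}$ has off-diagonal entry exactly $-J_{ij}$. Therefore

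$$
G_{ij}=J_{ij}(G_{ii}G_{jj}-G_{ij}^2).
$$

So $J_{ij}G_{ij}$ is the positive root $\phi_{ij}$ of (6), evaluated on the diagonal of $\mathbf G$. The $(i,i)$ entry of the identity defining $\mathbf G$ now reads $H_{ii}=y_i(\operatorname{diag}\mathbf G)$.

Expand both inverses in powers of $\mathbf I-\mathbf H/\Lambda$ and of its restriction. This shows that $|G_{jj}-g_j'|\le2\eta^{-1}(1-\eta/\Lambda)^r$ at $i$ and its neighbours. All these diagonal entries lie in $[1/\Lambda,1/\eta]$, where $y_i$ is bounded and uniformly Lipschitz.

Average over $i$, and let $N\to\infty$ and then $r\to\infty$. The average of $H_{ii}$ is $V(0)+\eta$. ∎

### 3. The value from above

**Lemma C.2.** *Let $g$ be independent of the signs, with entries in a fixed compact subset of $(0,\infty)$. If $\theta\ge0$ and $\theta\limsup_N\bar g<1$, then $V(\theta)\le\mathcal D(g)+o(1)$ in probability.*

We use two facts from [18, Secs. 4 and 6].

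* **(F1)** If $\mathbf B$ is symmetric and the $\boldsymbol r_e$ are independent random vectors, each taking at most two values, then $\mathbb E\det(t+\mathbf B+\sum_e\boldsymbol r_e\boldsymbol r_e^\intercal)$ is real-rooted in $t$. It is stated there for $\mathbf B\succeq0$, and the general case follows by shifting $t$.
* **(F2)** If all convex combinations of two monic polynomials of equal degree are real-rooted, the two polynomials have a common interlacing.

*Proof.* Fix $\epsilon>0$. Put $\mathbf Y=\operatorname{diag}(y(g))+\epsilon$ and $P_\xi(t)=\det(t+\mathbf Y-\mathbf J)$. Call a signing *good* if $\mathbf Y-\mathbf J\succ0$.

*Step 1: the averaged polynomial.* For a vertex set $U$, let $M_U(t)$ be the average over signs of the principal minor of $t+\mathbf Y-\mathbf J$ on $U$. Let $M=M_{[N]}$. Only matchings survive the average [19], so for $i\in U$,

$$
M_U=(t+Y_{ii})M_{U-i}-\sum_{j\in U,\ j\sim i}w_{ij}^2M_{U-i-j}.\tag{C4}
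$$

For $t\ge-\epsilon$, induction on $|U|$ gives $M_U>0$ and

$$
\frac{M_U}{M_{U-i}}\ge\frac1{g_i}\Big(1+\sum_{j\notin U,\ j\sim i}\phi_{ij}\Big).
$$

Indeed, after dividing (C4) by $M_{U-i}$, each subtracted term is at most $w_{ij}^2g_j/(1+\phi_{ij})=\phi_{ij}/g_i$.

By (F1), $M(t)=\prod_k(t+\nu_k)$ with real $\nu_k$. We have just shown that $\nu_k>\epsilon$, and that

$$
\sum_k\frac1{\epsilon+\nu_k}=\frac{M'(\epsilon)}{M(\epsilon)}=\sum_i\frac{M_{[N]-i}(\epsilon)}{M(\epsilon)}\le N\bar g.\tag{C5}
$$

*Step 2: comparison of spectra.* Iterating (C4) identifies $M_{[N]-i}/M$ with the root entry of the resolvent of the corresponding weighted tree of self-avoiding paths from $i$ [19]. In particular, the $\nu_k$ are uniformly bounded.

Expanding at $t=\infty$ expresses $\sum_k\nu_k^r$ as a sum, over $i$, of weighted closed walks in these trees. If the ball of radius $r$ around $i$ is a tree, the contribution of $i$ equals $[(\mathbf Y-\mathbf J)^r]_{ii}$ for every signing. The remaining $o(N)$ vertices contribute bounded amounts to both quantities.

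By polynomial approximation, for every continuous $f$ and uniformly over signings,

$$
\operatorname{tr}f(\mathbf Y-\mathbf J)=\sum_kf(\nu_k)+o(N).
$$

Apply this to $\log\max(\lambda,\epsilon)$ and to $1/(\epsilon+\max(\lambda,0))$. Using (C5), every good signing satisfies

$$
P_\xi(0)\le e^{o(N)}M(0),\qquad \frac1N\operatorname{tr}(\mathbf Y+\epsilon-\mathbf J)^{-1}\le\bar g+o(1).\tag{C6}
$$

*Step 3: good signings have probability $e^{-o(N)}$.* Reveal the signs one at a time. Let $P_n$ be the conditional expectation of $P_\xi$ after $n$ steps. Put $Z_n=P_n(0)$ if $P_n$ has no root in $[0,\infty)$, and $Z_n=0$ otherwise. We show that the nonnegative process $Z_n$ is a submartingale.

Only the case $Z_n>0$ needs proof. Write $P_n=(P_++P_-)/2$, according to the next sign. We have

$$
\mathbf Y-\mathbf J=\mathbf Y-\operatorname{diag}(d)+\sum_{\{i,j\}\in E}w_{ij}(\boldsymbol e_i-\xi_{ij}\boldsymbol e_j)(\boldsymbol e_i-\xi_{ij}\boldsymbol e_j)^\intercal .
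$$

By (F1) and (F2), some $\alpha$ lies between the two largest roots of $P_+$ and also between those of $P_-$. Then $P_n(\alpha)\le0$, so $\alpha<0$.

Each of $P_\pm$ therefore has at most one root in $[0,\infty)$. If it has one, its value at $0$ is nonpositive. Replacing that value by zero cannot decrease the average, which proves the submartingale property.

Together with (C6), this gives

$$
M(0)=Z_0\le\mathbb E\big[P_\xi(0)\mathbf 1_{\rm good}\big]\le e^{o(N)}M(0)\,\mathbb P({\rm good}).
$$

*Step 4: concentration.* For a good signing, (C6) and Lemma A.1 with $\mathbf H=\mathbf Y+\epsilon-\mathbf J$ give $v(\theta)\le\mathcal D(g)+2\epsilon+o(1)$.

Flipping one sign changes $v(\theta)$ by at most $4/N$. By McDiarmid's inequality, $v(\theta)$ is within $\epsilon$ of its mean over signs, except with exponentially small probability. By Step 3, some good signing has this property for all large $N$.

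Hence $v(\theta)\le\mathcal D(g)+4\epsilon+o(1)$ with probability tending to one. Use (A2), and let $\epsilon\to0$. ∎

### 4. Proof of the threshold in Result III.2

By Lemma C.1 and the minimality of $g^\delta$,

$$
\mathcal D(g^\delta)+\delta\bar g^\delta\le V(0)+\eta+\delta Q_N(\eta)+o(1).\tag{C7}
$$

By (C2), Lemma C.2 applies to $g^\delta$.

At $\theta=0$ that lemma gives $V(0)\le\mathcal D(g^\delta)+o(1)$. So (C7) implies, in probability,

$$
Q_N(\eta)\ge\bar g^\delta-\eta/\delta-o(1).
$$

If $\theta\liminf_N\bar g^\delta>1$ for some $\delta$, choose $\eta$ small and apply Lemma A.2 conditionally on the signs. With (A1) and (A2), this proves recovery.

For failure, choose $\theta'>\theta$ with $\theta'\sup_\delta\limsup_N\bar g^\delta<1$. Lemma C.2 gives $V(\theta')\le\mathcal D(g^\delta)+o(1)$. Take $\eta=\sqrt\delta$ in (C7) and use $Q_N(\eta)\le1/\eta$. Then

$$
V(\theta')\le V(0)+2\sqrt\delta+o(1)
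$$

for every $\delta>0$. Eq. (A1) finishes the proof. ∎

## Appendix D: The worst random-sign noise

Throughout, $g=g^\delta$ with $\delta\le1/4$.

### 1. An inequality on each edge

Fix an edge, and put

$$
p=wg_i,\quad q=wg_j,\quad a=a_{ij},\quad b=a_{ji},\quad s=a+b,\quad \tau=\frac1{1+2\phi},\quad \Psi=pa+qb .
$$

Since $a,b>0$ and $pq=\phi(1+\phi)$, both $p$ and $q$ lie in $(\phi,1+\phi)$. In particular $|p-q|<1$. Eq. (6) gives

$$
1-s=\tau\big(1-(p-q)^2\big),\qquad a-b=\tau(p^2-q^2),\qquad \tau^2(p+q)^2=1-(1-s)\tau.\tag{D1}
$$

Thus $0<s<1$ and $1-s\le\tau\le1$. Substituting in $2\Psi=(p+q)s+(p-q)(a-b)$, we find

$$
\Psi=\frac12\sqrt{1-(1-s)\tau}\,\Big(1+\frac{2s-1}\tau\Big).\tag{D2}
$$

For $s\ge1/2$, this is decreasing in $\tau$. For $s<1/2$, both factors are positive and concave in $\tau$, so $\log\Psi$ is concave. In either case the minimum is at an endpoint, $\tau=1$ or $\tau=1-s$. Hence

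$$
\Psi\ge\min\{s^{3/2},H(s)\},\qquad H(s)=\frac{s^{3/2}}2\sqrt{\frac1{1-s}+\frac1{(1-s)^2}}.\tag{D3}
$$

The function $H$ is strictly convex, being the product of $s^{3/2}$ and an increasing log-convex function. Let $\ell(s)=\kappa s-\beta$ be its tangent at $s_0=2/c\le2/7$. Then $\beta>0$.

We claim that $s^{3/2}>\ell(s)$ on $[0,1]$. At $s=0$ this is clear. On $(0,2/7]$ it follows from $s^{3/2}>H(s)$. For $s\ge2/7$, convexity shows that $\ell$ is at most the tangent at $2/7$, which is

$$
\kappa_7s-\beta_7,\qquad \kappa_7=\frac{109\sqrt6}{300}<0.9,\qquad \beta_7=\frac{7\sqrt6}{150}>0.114 .
$$

Finally, $\min_{s\ge0}(s^{3/2}-\kappa_7s)=-\frac4{27}\kappa_7^3>-0.108$, which proves the claim. This is where $c\ge7$ is used. Note also that $\kappa\le\kappa_7<1$.

Since $w\le1$, it follows that

$$
\sigma_e:=\frac{\Psi}{w}-\ell(s)=(g_i-\kappa)a_{ij}+(g_j-\kappa)a_{ji}+\beta\ge0.\tag{D4}
$$

### 2. Summing over edges

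Multiply (7) by $g_i-\kappa$ and sum over $i$:

$$
N(\bar g-\kappa)=\delta\sum_ig_i^2(g_i-\kappa)+\sum_e\sigma_e-\beta|E| .
$$

Each term $\delta g_i^2(g_i-\kappa)$ is at least $-\delta$. At an isolated vertex it equals $\delta^{-1/2}-\kappa\ge1$. Moreover,

$$
\kappa-\frac{\beta c}2=\frac c2H(2/c)=\frac{\sqrt{c-1}}{c-2}.
$$

If $N_0$ is the number of isolated vertices, we conclude that

$$
\bar g^\delta\ge\frac{\sqrt{c-1}}{c-2}-\delta+\frac1N\Big(N_0+\sum_e\sigma_e\Big)-o(1).\tag{D5}
$$

Result III.2 now gives (9).

### 3. Strict inequality

Consider any sequence of admissible edge data with $\sigma_e\to0$. By (D3), the strict convexity of $H$ and the strict bound $s^{3/2}>\ell(s)$, we have $s\to s_0$. It follows that $w\to1$ and $\Psi\to H(s_0)$.

At $s=s_0$, the logarithm of (D2) is concave in $\tau$, and strictly larger at $\tau=1$ than at $\tau=1-s_0$. Hence $\tau\to1-s_0$. By (D1), $a,b\to1/c$ and $g_i,g_j\to\sqrt{c-1}/(c-2)$.

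Fix $\epsilon>0$. By this convergence, Eq. (7) and the integrality of degrees, there are $\sigma_0,\delta_0\in(0,1/4]$ with the following property. For $\delta\le\delta_0$, a non-isolated vertex whose edges all have $\sigma_e<\sigma_0$ has degree $c$, and all its edges have weight at least $1-\epsilon$.

Under the strictness hypothesis of Result III.4, at least $\epsilon N$ vertices are therefore isolated or touch an edge with $\sigma_e\ge\sigma_0$. So $N_0+\sum_e\sigma_e\ge\epsilon\sigma_0N/2$. Choosing $\delta<\min(\delta_0,\epsilon\sigma_0/2)$ in (D5) gives $\theta_*<\theta_{\rm b}(c)$. ∎
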